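# From Full Reconstruction to Masked Prediction: When Linear Masked Autoencoders Have Spectral Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAEs) are trained by hiding a fixed number of patches and scoring only the hidden ones. The known spectral solution for linear MAEs assumes independent masking and scores every patch. We extend it to the loss used in practice and, under independent masking, to all intermediate weightings of the visible patches. No generative model is assumed, and the bottleneck may have any width. When a spectral gap exceeds an explicit threshold, the global minimizer is unique, solves a self-consistent eigenvalue problem, and is found by a geometrically convergent iteration. The threshold vanishes for full reconstruction, which recovers the earlier theorem. We show that its dependence on the weighting and on the width cannot be improved. Without a gap condition, every reduced weight on the visible patches makes training NP-hard, even with one latent unit.

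## 1. Introduction

Linear networks give a tractable account of what masked pretraining [5] learns. Bisulco, Ramesh, Balestriero and Chaudhari [2, Theorem 1] solved a linear MAE whose patches are masked independently with probability $m$. For data $X$ and $\Sigma=X^\top X$, the optimal decoder spans the leading eigenvectors of $\Sigma V^{-1}\Sigma$, where $V=(1-m)\Sigma+m\operatorname{blkdiag}(\Sigma)$.

Their objective also scores the visible patches, and this matters. When only hidden patches are scored, the weights from a patch to itself drop out of the loss but still affect the rank. These weights can be arbitrarily large, and the problem is no longer a reduced-rank regression. Earlier work on this loss removes the bottleneck [4, 14, 18], treats it approximately [6, 14], or studies one tied unit in a spiked model [7].

Our guiding observation is that *the spectral description survives when no single patch has much influence relative to the spectral gap*. Our contributions are as follows.

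1. We characterize the global minimizer above an explicit gap threshold and give an approximation bound that needs no gap. We also give a condition that excludes spurious local minima (Theorem 1).
2. We give a certificate of global optimality with no explicit dependence on the width (Theorem 2).
3. We show that the thresholds have the right order, and that full reconstruction is the only weighting in the family that is tractable for all data, unless P = NP (Theorems 3 and 4).

## 2. Linear MAEs with a Masked Loss

Let $X\in\mathbb R^{n\times d}$, with coordinates divided into $N\ge2$ patches of possibly different sizes. Let $E_i$ be the coordinate projector onto patch $i$, and write
$$\operatorname{bd}(W)=\sum_iE_iWE_i,\qquad W^\circ=W-\operatorname{bd}(W).$$
Put $\Sigma=X^\top X$, $D=\operatorname{bd}(\Sigma)$ and $S=\Sigma^\circ$. We assume $D\succ0$, which is equivalent to the invertibility of $V$ used in [2]. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ denote the spectral, Frobenius and Euclidean norms.

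The encoder is $A\in\mathbb R^{d\times k}$ and the decoder is $B\in\mathbb R^{k\times d}$, where $1\le k<d$. The mask $R$ equals 1 on visible patches. With $W=AB$ and $\mathcal E=X-(R\odot X)W$, the objective is
$$\ell_\alpha=\mathbb E_R\Big[\|(1-R)\odot\mathcal E\|_F^2+\alpha\|R\odot\mathcal E\|_F^2\Big],\qquad 0\le\alpha\le1.$$
We cover three settings through two parameters $\mu$ and $\theta$.

| Masking | $\alpha$ | $\mu$ | $\theta$ |
|---|---|---|---|
| Independent, probability $m\in(0,1)$ | any | $m$ | $\frac{m(1-\alpha)}{\alpha+m(1-\alpha)}$ |
| A uniform set of $N_0$ patches, $2\le N_0<N$ | $0$ | $\frac{N_0-1}{N-2}$ | $1$ |
| The same | $1$ | $\frac{N_0}{N-1}$ | $0$ |

The first row with $\alpha=1$ is the objective of [2]. The second is the masking and scoring rule of [5].

Set $V=(1-\mu)\Sigma+\mu D$. By Lemma 1, $\ell_\alpha$ is an increasing affine function of
$$F=(1-\theta)\underbrace{\operatorname{Tr}(W^\top VW-2\Sigma W)}_{\text{full reconstruction}}+\theta\underbrace{\operatorname{Tr}(W^{\circ\top}VW^\circ-2SW)}_{\text{masked prediction}}.\tag{1}$$
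We call $-F$ the *gain*, and write $\mathcal G(A)=\max_B(-F)$.

### 2.1 Characterizing the minima under a masked loss

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$$M=V^{-1/2}(\Sigma-\theta D).$$
Put $\Pi_i=V^{1/2}E_iV^{-1/2}$, $\|Y\|_{\rm c}=\max_i\|YE_i\|$ and $\|Y\|_{\rm r}=\max_i\|\Pi_iY\|$. These norms measure how much is predicted *on* one patch and *from* one patch. Define the single-patch influence $\eta$ and the threshold $\tau$ by
$$\eta^2=\max\{\|M\|_{\rm c},\|M\|_{\rm r}\}^2+\frac{\theta(1-\theta)}{\mu}\|D\|,\qquad \tau=\frac{72}{\mu^2}\,\theta\sqrt k\,\eta .$$
Finally, define the corrected covariance and the spectral map
$$\Sigma_W=\Sigma+\theta\big(V\operatorname{bd}(W)+\operatorname{bd}(VW^\circ)-D\big),\qquad \Phi(W)=V^{-1}\Sigma_WU_WU_W^\top,$$
where $U_W$ holds $k$ orthonormal leading eigenvectors of $\Sigma_W^\top V^{-1}\Sigma_W$.

**Theorem 1.** *The following hold in each setting of the table.*

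*(a) For any encoder $A$, let $P$ be the orthogonal projector onto the range of $V^{1/2}A$. Then*
$$\Big|\sqrt{\mathcal G(A)}-\|PM\|_F\Big|\le\sqrt{2\theta k/\mu}\;\eta .$$
*The encoder $V^{-1}(\Sigma-\theta D)U_0$ maximizes $\|PM\|_F$.*

*(b) If $\sigma_k-\sigma_{k+1}>\tau$, then $F$ has a unique minimizer $W_*$ of rank at most $k$, and $W_*=\Phi(W_*)$. The global minimizers of $\ell_\alpha$ are exactly*
$$B=CU_{W_*}^\top,\qquad A=V^{-1}\Sigma_{W_*}U_{W_*}C^{-1},\qquad C\in\mathbb R^{k\times k}\text{ invertible}.$$
*The iterates $W_0=0$, $W_{t+1}=\Phi(W_t)$ satisfy*
$$\|V^{1/2}(W_t-W_*)\|_F\le(3/8)^t\,\|V^{1/2}W_*\|_F.$$

*(c) If $\theta<1$ and $\sigma_k-\sigma_{k+1}>\tau/\sqrt{1-\theta}$, then at every critical point $(A,B)$ with $AB\ne W_*$, the Hessian has a negative eigenvalue.*

At $\theta=0$ we have $\Sigma_W=\Sigma$, and both $\tau$ and the error in (a) vanish. This gives Theorem 1 of [2].

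**Remark.** Fix $\mu<1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. By Lemma 5, part (b) applies for all $\theta$ whenever
$$\lambda_k-\lambda_{k+1}>C_\mu\sqrt{k\lambda_k\|D\|},$$
where $C_\mu$ depends only on $\mu$. If $\lambda_k\asymp N\|D\|$, a relative gap of order $\sqrt{k/N}$ is therefore enough. At $\theta=1$, adding patches that are uncorrelated with all others changes neither $\eta$ nor the gap, however large their variance.

The main difficulty is to exclude distant competitors with very large diagonal blocks. The next result does this, and it can be checked at any candidate solution.

**Theorem 2.** *Let $W=\Phi(W)$ and $\hat Y=V^{1/2}W$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $V^{-1/2}\Sigma_W$, with $s_k>0$. Let $P$ project orthogonally onto the range of $\hat Y$, and put*
$$\epsilon=\max\Big\{\|P\|_{\rm r},\ \frac{\max\{\eta,\|\hat Y\|_{\rm c}\}}{s_k\sqrt\mu}\Big\}.$$
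*If $1-s_{k+1}/s_k>8\theta\epsilon$, then $W$ is the unique minimizer of $F$ of rank at most $k$.*

### 2.2 Is the gap necessary?

For the rest of Section 2, masking is independent with a fixed $m\in(0,1)$. Write $g=\sigma_k-\sigma_{k+1}$.

**Theorem 3.**

*(a) For $k=1$ and each $\theta\in(0,1)$, there are data with $g\ge\frac{\sqrt m}{3}\theta\eta$ and no unique minimizer $W$.*

*(b) For $\theta=1$ and each $k\ge32/(1-m)$, there are data with $g\ge\frac{\sqrt{1-m}}{12}\sqrt k\,\eta$ and no unique minimizer $W$.*

*(c) For $k=1$ and each $\theta\in(0,1)$, there are data with $g\ge\frac{\sqrt m}{4}\theta\eta/\sqrt{1-\theta}$ and a local minimum that is not global. For $\theta=1$, such minima occur with $g/\eta$ arbitrarily large.*

Thus each of the factors $\theta$, $\sqrt k$ and $(1-\theta)^{-1/2}$ in the thresholds has the right order. There is also a computational obstruction.

**Theorem 4.** *Fix rational $m\in(0,1)$ and $\alpha\in[0,1)$. Given patches, a rational $\Sigma\succ0$ and a rational $f$, it is NP-hard to decide whether $\inf_{A,B}F<f$, even for $k=1$. For $\alpha=0$, the problem is also NP-hard on instances with $k=2$ and $g\ge\eta/3$.*

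### 2.3 Which features does the masked loss select on the Ising model?

Bisulco et al. observed numerically that the encoder favors patch boundaries on Ising data. Under the masked loss this becomes an exact statement that needs no gap. Call a pair $\{u,v\}$ of coordinates in different patches a *cut edge* if $\kappa_{uv}=(\Sigma^{-1})_{uv}\neq0$.

**Proposition 5.** *Let $\alpha=0$ and $\Sigma\succ0$. Let $J$ have one column $\sqrt{|\kappa_{uv}|}\,(e_u-\operatorname{sgn}(\kappa_{uv})e_v)$ for each cut edge. Then*
$$A=\big(I+m\operatorname{bd}(JJ^\top\Sigma)\big)^{-1}J,\qquad B=J^\top\Sigma V^{-1}\operatorname{bd}(V^{-1})^{-1}$$
*minimize $\ell_0$ over all widths. The rows of $A$ vanish away from the endpoints of cut edges.*

On an Ising ring, $\Sigma_{uv}\propto t^{|u-v|}+t^{d-|u-v|}$, where $t\in(0,1)$ is the hyperbolic tangent of the coupling. Hence $(1+t^2)\Sigma_{uv}-t\Sigma_{u-1,v}-t\Sigma_{u+1,v}$ is a positive multiple of $\delta_{uv}$, so $\Sigma^{-1}$ couples only neighbors. For $N$ contiguous patches, **$N$ features supported on patch boundaries are optimal, whatever the patch size and masking ratio.**

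> **Section Summary**
> 1. Above a gap of order $\theta\sqrt k\,\eta$, the global minimizer is the spectral solution for a corrected covariance.
> 2. With positive weight on visible patches, a larger gap removes spurious minima. With zero weight, no bound on $g/\eta$ does.
> 3. For general data, every weighting $\alpha<1$ is NP-hard.

## 3. Related Work

Work on linear autoencoders begins with Baldi and Hornik [1], whose swap of eigenvectors we adapt in Theorem 1(c). Full reconstruction from masked inputs is solved in [2] and revisited in [15]. Separate weights for corrupted and clean inputs go back to Vincent et al. [17].

For single-coordinate patches, Steck [13, 14] solved the masked loss without a bottleneck, and Guo et al. [4] solved the weighted version. Proposition 5 factors the block form of Steck's solution. Li et al. [6] note that no closed form is known with a bottleneck and propose approximations. Wortsman et al. [18] study the random-matrix limit of the full-rank predictor. Medina Moreira et al. [7] prove that minimizers with one tied unit correlate with a planted spike. Theorem 1 is deterministic and identifies the exact optimum at the prescribed width.

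Our iteration belongs to the family of repeated SVD methods for weighted approximation [12]. That family includes HeteroPCA [19], whose incoherence analysis bounds the distance to a planted subspace. Musco, Musco and Woodruff [10] give additive guarantees at increased rank when diagonal blocks are missing. Their observation that a low-rank matrix has few heavy diagonal entries is related to our Theorem 1(a) and to the clipping step in Theorem 2.

Hardness is known for general weight patterns [3] and for semidefinite-plus-diagonal decompositions [16]. Theorem 4 concerns rank one and the specific loss induced by masking. It encodes cliques by quartic forms, an idea due to [9, 11].

## 4. Conclusion

The spectral theory of linear MAEs extends to the loss used in practice when the gap dominates the influence of one patch, and it can fail otherwise. Our constants are conservative. At $\theta=1$, Theorem 1(b) requires thousands of patches, whereas Theorem 2 is less demanding. We have not determined the best dependence on $\mu$, and our lower bounds treat $\theta$ and $k$ separately.

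## Appendix A. Masked loss: Characterizing minima and critical points

The lemmas used below are proved independently in Appendix C.

We regard $F$ as a function of $Y=V^{1/2}W$. Put $h=\mu^{-1/2}\ge1$ and
$$\mathcal DY=\sum_i\Pi_iYE_i=V^{1/2}\operatorname{bd}(W),\qquad \mathcal K=\mathcal D+\mathcal D^*(I-\mathcal D).$$
Then $F(Y)=Q(Y)-2\langle M,Y\rangle$, where
$$Q(Y)=(1-\theta)\|Y\|_F^2+\theta\|Y-\mathcal DY\|_F^2=\|Y\|_F^2-\theta\langle\mathcal KY,Y\rangle .$$
With $T(Y)=M+\theta\mathcal KY=V^{-1/2}\Sigma_W$, we have
$$F(Y+Z)-F(Y)=Q(Z)-2\langle T(Y)-Y,Z\rangle.\tag{2}$$
The map $\Phi$ becomes $Y\mapsto[T(Y)]_k$, where $[\cdot]_k$ is the rank-$k$ truncated SVD.

### A.1 Proof of Theorem 1(a)

Use the notation of Lemma 4, with $\mathcal U$ the range of $V^{1/2}A$. Let $U$ be an orthonormal basis of $\mathcal U$, and let $P_0$ project orthogonally onto $L\mathcal U$. Then
$$\mathcal G(A)=\sum_i\|P_i\tilde ME_i\|_F^2,\qquad \|PM\|_F^2=\sum_i\|P_0\tilde ME_i\|_F^2 .$$
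Since $\operatorname{rank}P_i\le\operatorname{rank}P_0$ and $(I-P_i)L_iU=0$,
$$\|P_i-P_0\|_F^2\le2\|(I-P_i)LU\|_F^2\le2\|(L-L_i)U\|_F^2=2\theta\|\Pi_iU\|_F^2 .$$
By Lemma 2(i), these terms sum to at most $2\theta h^2k$. The triangle inequality and $\|\tilde ME_i\|\le\eta$ give the bound. The last claim is the Eckart–Young theorem. ∎

### A.2 Proof of Theorem 2

Write $s=s_k$, $\gamma=1-s_{k+1}/s_k$ and $\bar\eta=\max\{\eta,\|\hat Y\|_{\rm c}\}$. The row-space projector $P'$ of $\hat Y$ satisfies $h\|P'\|_{\rm c}\le h\bar\eta/s\le\epsilon$.

Suppose $\operatorname{rank}(\hat Y+Z)\le k$. Split $Z$ into $Z_\perp=(I-P)Z(I-P')$ and $Z-Z_\perp$. Apply Lemmas 2(ii) and 3 to the first part, and Lemma 2(iii) to the second. For every matrix $O$, this gives
$$|\langle O,\mathcal DZ\rangle|\le\sqrt2\,\epsilon\|O\|_F\|Z\|_F+\frac{\epsilon\|O\|_{\rm c}}{2\bar\eta}\|Z\|_F^2.\tag{3}$$

By Lemma 4, it suffices to compare $\hat Y$ with each *fitted* matrix $Y$ of rank at most $k$. Indeed, any other matrix is strictly worse than a fitted one with columns in its own range.

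**Step 1: Clip the large diagonal blocks.** If $\theta\le3/4$, put $Y'=Y$ and $\mathcal J=\emptyset$. Lemma 4 gives $\|Y'\|_{\rm c}\le2\bar\eta$.

If $\theta>3/4$, choose in each patch an orthonormal basis of right singular vectors of $\Pi_iYE_i$. For a basis vector $e$ in patch $i$, write $\Pi_e=\Pi_i$. Let $\mathcal J$ be the set of basis vectors with $|\Pi_eYe|>\bar\eta$, and define
$$Y'e=\frac{\bar\eta}{|\Pi_eYe|}\,Ye\quad(e\in\mathcal J),\qquad Y'e=Ye\quad(e\notin\mathcal J).$$
Then $\|\Pi_iY'E_i\|\le\bar\eta$ and $\|L_iY'E_i\|\le\eta$. Since $|y|=|Ly|\le|L_iy|+|\Pi_iy|$, we again have $\|Y'\|_{\rm c}\le2\bar\eta$.

In both cases the columns of $Y'$ lie in the range of $Y$. Lemma 4 therefore gives
$$F(Y')-F(Y)=Q(Y'-Y)\le x:=|\mathcal J|\,\bar\eta^2 .$$

**Step 2: Compare the clipped matrix with $\hat Y$.** Put $Z=Y'-\hat Y$, so that $\|Z\|_{\rm c}\le3\bar\eta$. Taking $O=Z$ in (3) gives $\langle Z,\mathcal DZ\rangle\le3\epsilon\|Z\|_F^2$. Hence $Q(Z)\ge(1-6\theta\epsilon)\|Z\|_F^2$. By (2) and Lemma 3,
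$$F(Y')-F(\hat Y)\ge(\gamma-6\theta\epsilon)\|Z\|_F^2 .$$

**Step 3: Bound the cost of clipping.** Suppose $\mathcal J\neq\emptyset$. Then $\theta>3/4$, so the hypothesis gives $\epsilon<1/6$. Take $O=\sum_{e\in\mathcal J}\Pi_eY'ee^\top$, which has $\|O\|_F^2=x$ and $\|O\|_{\rm c}\le\bar\eta$. Since $|\Pi_e\hat Ye|\le\epsilon\bar\eta$, inequality (3) yields
$$(1-\epsilon)x\le\langle O,\mathcal DZ\rangle\le\epsilon\sqrt{2x}\,\|Z\|_F+\tfrac\epsilon2\|Z\|_F^2\le\epsilon x+\epsilon\|Z\|_F^2 .$$
Thus $x\le\frac32\epsilon\|Z\|_F^2\le2\theta\epsilon\|Z\|_F^2$. The bound $x\le2\theta\epsilon\|Z\|_F^2$ is trivial when $\mathcal J=\emptyset$.

Combining the steps,
$$F(Y)-F(\hat Y)\ge(\gamma-8\theta\epsilon)\|Z\|_F^2.$$
This is positive unless $Z=0$. In that case $x=0$, so $Y=Y'=\hat Y$. ∎

### A.3 Proof of Theorem 1(b)

To reuse the argument in part (c), fix any $\zeta\ge\eta$ with $g=\sigma_k-\sigma_{k+1}>72h^4\theta\sqrt k\,\zeta$. For part (b), take $\zeta=\eta$. Put $\epsilon=6h^3\zeta/\sigma_k$ and $\gamma=2g/(3\sigma_k)$, so that
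$$8h\theta\epsilon<\gamma\le2/3.\tag{4}$$

**Step 1: The corrected matrix keeps a gap.** Suppose $\|Y\|_{\rm c}\le2\zeta$, and write $T=T(Y)$. Lemma 2 gives $\|\mathcal D^*(I-\mathcal D)Y\|\le2h^2\zeta$. Also $\Pi_i\mathcal DY=\Pi_iYE_i$. Therefore
$$\|T\|_{\rm r}\le\zeta+2h\zeta+2h^3\zeta\le5h^3\zeta.\tag{5}$$
Suppose further that $\operatorname{rank}Y\le k$ and $\|Y\|_{\rm r}\le5h^3\zeta$. With $P'$ the row-space projector of $Y$,
$$\|\mathcal DY\|_F^2=\sum_i\|\Pi_iYP'E_i\|_F^2\le k\|Y\|_{\rm r}^2 .$$
Hence $\|T-M\|\le7h^3\theta\sqrt k\,\zeta\le g/8$. Weyl's inequality gives
$$\sigma_k(T)\ge\tfrac78\sigma_k,\qquad \sigma_{k+1}(T)\le(1-\gamma)\sigma_k(T).\tag{6}$$

**Step 2: An invariant set.** Let $\mathcal B$ consist of the matrices $Y$ with
$$\operatorname{rank}Y\le k,\qquad\|Y\|_{\rm c}\le2\zeta,\qquad\|Y\|_{\rm r}\le5h^3\zeta,$$
whose nonzero singular values are all at least $\frac78\sigma_k$. This set is closed and contains 0. The column and row projectors of any member satisfy $\|P\|_{\rm r}\le\epsilon$ and $h\|P'\|_{\rm c}\le\epsilon$.

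For $Y\in\mathcal B$, let $Y^+=[T(Y)]_k$, with column projector $P^+$. By (5) and (6), $Y^+$ satisfies the row bound and the singular value bound, so $\|P^+\|_{\rm r}\le\epsilon$. Moreover,
$$Y^+E_i=P^+\big(ME_i+\theta\Pi_iYE_i+\theta\Pi_i^\top(I-\Pi_i)YE_i\big).$$
By (4), its norm is at most $\zeta+2\theta\epsilon\zeta+2h\theta\epsilon\zeta\le2\zeta$. Thus $Y^+\in\mathcal B$.

**Step 3: Contraction.** For $Y_1,Y_2\in\mathcal B$, put $Z=Y_1-Y_2$ and $Z^+=Y_1^+-Y_2^+$. Lemma 2(iii) applies to $Z$, with the column projector of $Y_1$ and the row projector of $Y_2$. It applies likewise to $Z^+$. Consequently
$$|\langle\mathcal KZ,Z^+\rangle|\le|\langle\mathcal DZ,Z^+\rangle|+|\langle(I-\mathcal D)Z,\mathcal DZ^+\rangle|\le3h\epsilon\|Z\|_F\|Z^+\|_F.\tag{7}$$
Lemma 3 and (6) give $\gamma\|Z^+\|_F^2\le\theta\langle\mathcal KZ,Z^+\rangle$. By (4), $\|Z^+\|_F\le\frac38\|Z\|_F$.

Banach's theorem gives a fixed point in $\mathcal B$ and the stated rate. By (4) and (6), this point has rank $k$ and satisfies the hypothesis of Theorem 2. It is therefore the unique minimizer. Finally, any two width-$k$ factorizations of a rank-$k$ matrix differ by an invertible $C$. ∎

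### A.4 Proof of Theorem 1(c)

Use Section A.3 with $\zeta=\eta/\sqrt{1-\theta}$. At a critical point, put $\tilde A=V^{1/2}A$, $Y=\tilde AB$, $T=T(Y)$ and $G=T-Y$. Then $\tilde A^\top G=0$ and $GB^\top=0$, so the SVDs of $Y$ and $G$ together form an SVD of $T$.

The loss is convex in $B$, so $Y$ is fitted and $\|Y\|_{\rm c}\le\zeta$. By (5), $\|Y\|_{\rm r}\le\|T\|_{\rm r}\le5h^3\zeta$, and so (6) holds. If $Y=[T]_k$, then $Y$ is the fixed point in $\mathcal B$ and $AB=W_*$. Otherwise $G$ has a singular triple $(s,u,v)$ with $s\ge\sigma_k(T)$. We exhibit a direction of negative curvature.

*Case $\operatorname{rank}Y=k$.* Here $Y$ has a singular triple $(s',u',v')$ with $0<s'\le(1-\gamma)s$. Put $Z=uv'^\top+u'v^\top$. Along the line $\big((I+tuu'^\top)\tilde A,\ B(I+tv'v^\top)\big)$, equation (2) shows that $F$ changes by
$$t^2s'\big(s'Q(Z)-2s\big)+O(t^3).$$
We have $\|T\|_{\rm c}\le(1+h+h^2)\zeta$. Together with (5) and (6), this gives $|\Pi_iu|\le\epsilon$ and $h|E_iv|\le\epsilon$. Lemma 2(iii) thus applies to $Z$ with projectors $uu^\top$ and $vv^\top$. As in (7),
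$$Q(Z)\le2(1+3h\theta\epsilon)\le2(1+\gamma).$$
Hence $s'Q(Z)\le2(1-\gamma^2)s<2s$.

*Case $\operatorname{rank}Y<k$.* Some unit vector $w$ satisfies $\tilde Aw=0$ or $w^\top B=0$. In the first case, use the line $(\tilde A+t\delta uw^\top,\ B+twv^\top)$. The coefficient of $t^2$ is $\delta^2Q(uw^\top B)-2\delta s$, which is negative for small $\delta>0$. In the second case, put the factor $\delta$ on the decoder instead. ∎

## Appendix B. Lower bounds and the Ising model

Suppose the patches split into two groups with $\Sigma=\Sigma_1\oplus\Sigma_2$. Then (1) gives
$$F(W)=F_1(W_{11})+F_2(W_{22})+\|V_1^{1/2}W_{12}\|_F^2+\|V_2^{1/2}W_{21}\|_F^2.\tag{8}$$

### B.1 Proof of Theorem 3(a) and (c)

Take $N'$ single-pixel patches with $\Sigma_1=(1-m)\mathbf 1\mathbf 1^\top/N'$, and let $N'\to\infty$. By Lemma 5, the largest singular value of the corresponding matrix $M_1$ tends to 1. Its other singular values and its influence tend to 0. By Theorem 1(a), its optimal rank-one gain $\mathcal G_1$ tends to 1.

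Add one uncorrelated pixel of variance $\nu$. Its loss is $(1-\theta)\nu(w^2-2w)$, and its singular value is $(1-\theta)\sqrt\nu$. The combined data have $\eta^2\le(1-\theta)\nu/m+o(1)$.

For (a), choose $(1-\theta)\nu=\mathcal G_1$. Then $g\to1-\sqrt{1-\theta}\ge\theta/2$ and $\eta^2\le1/m+o(1)$, which gives the gap bound. A unique minimizer would be invariant under changing the sign of the extra pixel. Having rank at most one, it would be supported on one block, so the optimal gain would be $\mathcal G_1$. Both blocks attain this gain, because $F$ is coercive for $\theta<1$. This contradicts uniqueness.

For (c), choose $\sqrt\nu=1+\theta/2$. Then $\lim g\ge\theta/2$ and $\eta\le\frac32\sqrt{(1-\theta)/m}+o(1)$, which gives both claims about the gap. Write $A=(a;a_2)$ and $B=(b^\top,b_2)$. By (8),
$$F\ge-(1-\theta)\nu-2\|M_1\|\,|V_1^{1/2}a|\,|b|+b_2^2|V_1^{1/2}a|^2+\nu a_2^2|b|^2 .$$
This is at least $-(1-\theta)\nu$ whenever $\sqrt\nu\,|a_2b_2|\ge\|M_1\|$. So for large $N'$, the point $a=b=0$, $a_2=b_2=1$ is a local minimum. It is not global, since $(1-\theta)(1+\theta/2)^2<1=\lim\mathcal G_1$. ∎

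### B.2 Proof of Theorem 3(b)

**Construction.** Put $a=(1+m)/2$ and $b=(1-m)/2$. Let $r$ be the largest even integer at most $bk/4$. Then $r\ge4$ and $r\ge bk/8$. Take $k$ clusters of $r$ patches, so that $N=kr$, with two coordinates in each patch.

Let $\xi\in\{\pm1\}^N$ sum to zero on every cluster, thereby splitting each cluster into two halves. Let $f_i$ indicate the other patches in the cluster of $i$, and put $C=[f_1,\dots,f_N]$. This matrix acts as $r-1$ on the span $\mathcal C$ of the cluster indicators and as $-1$ on $\mathcal C^\perp$. Listing all first coordinates before all second coordinates, set
$$\Sigma=\begin{pmatrix}\frac{t^4}2(I+\xi\xi^\top)&t^3C\\ t^3C&I\end{pmatrix}.$$
This is positive definite for small $t>0$. As $t\to0$,
$$D^{-1/2}VD^{-1/2}\to V_0\oplus I,\qquad \frac{D^{-1/2}S}{t}\to\begin{pmatrix}0&C\\0&0\end{pmatrix},\qquad\text{where }V_0=aI+b\xi\xi^\top .$$
The matrices $V_0$ and $C$ commute. Hence $g/t\to(r-2)/\sqrt a$ and $\lim\eta/t\le\sqrt r/a$. For small $t$,
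$$g/\eta\ge\sqrt r/3\ge\sqrt{(1-m)k}/12.$$

In the variable $\tilde W=D^{1/2}W/t$, the loss $F/t^2$ is a uniformly coercive quadratic in $\tilde W^\circ$ with convergent coefficients. Its infimum over any fixed set containing 0 therefore converges. In the limit, the upper right block $Z$ of $\tilde W$ earns the gain
$$2\langle C,Z\rangle-\operatorname{Tr}(Z^{\circ\top}V_0Z^\circ),$$
where $Z^\circ$ is $Z$ with its diagonal removed. The other blocks contribute nonpositive gain.

**Symmetric solutions.** Consider the signed permutations of patches that permute clusters, have one sign per cluster, and fix $\xi$. They preserve the loss, so a unique minimizer commutes with all of them. Its block $Z$ then has constant diagonal $z$.

The indicator $\mathbf 1_c$ of a cluster is, up to scale, the only vector that is invariant under permutations within halves and is negated by the signed swap of that cluster's halves. Hence $Z\mathbf 1_c=Z^\top\mathbf 1_c=\lambda\mathbf 1_c$, with the same $\lambda$ for every cluster.

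If $\lambda\ne0$, the bound $\operatorname{rank}Z\le k$ forces $Z$ to be a multiple of the projector onto $\mathcal C$. Then $Z^\circ$ is a multiple of $C$, and the gain is at most
$$\mathcal G_{\rm sym}=\frac{N(r-1)^2}{a(r-1)+b}.$$
If $\lambda=0$, then $\langle C,Z\rangle=-Nz$ and $\|Z^\circ\|_F^2\ge(Nz)^2/k-Nz^2=N(r-1)z^2$. The gain is then at most $N/(a(r-1))\le\mathcal G_{\rm sym}$.

**A better solution.** Encode $\xi$ and $k-1$ of the cluster indicators. For each patch $i$ in those clusters, the decoder can produce $Z^\circ e_i=w_i/a$, where
$$w_i=f_i+\frac{\xi_i(\xi-\xi_ie_i)}{N-1},\qquad \xi^\top w_i=0,\qquad f_i^\top w_i=|w_i|^2=r-1-\frac1{N-1}.$$
The resulting gain is at least $N(1-2/k)(r-1)/a$. Its ratio to $\mathcal G_{\rm sym}$ is at least $(1-2/k)(1+b/r)$, which exceeds 1 because $r<b(k-2)/2$. For small $t$, no symmetric matrix is optimal, so there is no unique minimizer. ∎

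### B.3 Proof of Theorem 4

Maximum independent set is NP-hard on cubic graphs [8]. By taking complements, it is NP-hard to compute the clique number $\omega$ of a regular graph with $p$ vertices and $q\ge1$ edges. The Motzkin–Straus theorem [9] states that
$$\max_{|z|=1}\sum_{\text{edges }uv}z_u^2z_v^2=\tfrac12(1-1/\omega).$$

**Construction.** For each edge $uv$, take the two $p\times p$ matrices that equal $\frac15\begin{pmatrix}4&\pm3\\ \pm3&4\end{pmatrix}$ on coordinates $u,v$ and the identity elsewhere. Their squares are $I\pm c(e_ue_v^\top+e_ve_u^\top)$, with $c=24/25$. List these $2q$ matrices equally often as $H_1,\dots,H_N$, and put
$$\Lambda=N^{-1/2}(H_1;\dots;H_N),\quad\Theta=\operatorname{diag}(H_i^2),\quad S=\Lambda\Lambda^\top-\Theta/N,\quad\Sigma=I+S.$$
Then $\Lambda^\top\Lambda=I$, $D=I$, $\|S\|\le1$ and $\|E_iS\|=O(N^{-1/2})$. The matrix $\Sigma$ is rational, and $\Sigma,V\succeq(1-2/N)I$. All implied constants are independent of the graph.

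Put $\rho=1-m$, $\beta=1-\theta$ and $\lambda=(1+\beta)^2/(1+\rho)$. For a unit encoder $a$, write
$$a_i=E_ia,\qquad v=a^\top Va,\qquad t_i=|a_i|^2+2\rho\,a_i^\top Sa,\qquad w=(I-\Lambda\Lambda^\top)a.$$
Optimizing the decoder patch by patch gives $\mathcal G(a)=\sum_i\mathcal G_i$, where $\mathcal G_i=|E_i(\beta I+S)a|^2/(v-\theta t_i)$ and $0/0=0$. Rearranging,
$$v(\mathcal G-\lambda)=a^\top\big[(\beta I+S)^2-\lambda V\big]a+\theta\sum_it_i\mathcal G_i.\tag{9}$$

**Localization.** The first term of (9) is $-(\lambda-\beta^2)|w|^2+O(1/N)$. Convexity of $(x,y)\mapsto|x|^2/y$ gives
$$\mathcal G_i\le\beta\frac{|E_i\Sigma a|^2}{v}+\theta\frac{|E_iS(a-a_i)|^2}{(a-a_i)^\top V(a-a_i)}\le\beta|w|^2+O\big(|w|N^{-1/2}+N^{-1}\big).$$
Also $\sum_i|t_i|\le3$, and
$$\lambda-\beta^2-3\theta\beta\ge\tfrac12-2\beta+\tfrac52\beta^2\ge\tfrac1{10}.$$
So (9) is at most $-|w|^2/10+O(|w|N^{-1/2}+N^{-1})$. When $w=0$, its absolute value is $O(1/N)$. The supremum may therefore be restricted to $|w|=O(N^{-1/2})$.

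**Expansion.** For such $a$, both $a$ and $Sa$ lie within $O(N^{-1/2})$ of $\Lambda z$ for some unit $z$, and $v=1+\rho+O(1/N)$. Put $x_i=z^\top H_i^2z/N$. Each of $x_i$, $t_i$ and $\mathcal G_i$ is $O(1/N)$. By Cauchy–Schwarz,
$$\sum_i|t_i-(1+2\rho)x_i|+\sum_i|\mathcal G_i-\lambda x_i|=O(N^{-1/2}).$$
Averaging over signs and using regularity,
$$N\sum_ix_i^2=1+\frac{4c^2}{q}\sum_{\text{edges }uv}z_u^2z_v^2,\qquad \Lambda^\top\Theta\Lambda=\Big(1+\frac{2c^2}p\Big)I .$$
The first term of (9) now equals
$$-(\lambda-\beta^2)|w|^2-\frac{(2+2\beta-\lambda\rho)(1+2c^2/p)}{N}+O(N^{-3/2}).$$
The second equals $\theta\lambda(1+2\rho)\sum_ix_i^2+O(N^{-3/2})$. The leading terms are maximized at $w=0$ and a Motzkin–Straus maximizer $z$. Hence
$$(1+\rho)N\big(\sup\mathcal G-\lambda\big)=c_0+\frac{2c^2\theta\lambda(1+2\rho)}{q}\Big(1-\frac1\omega\Big)+O(N^{-1/2}),$$
where $c_0=\theta\lambda(1+2\rho)-(2+2\beta-\lambda\rho)(1+2c^2/p)$. Since $\theta>0$ is fixed, consecutive values of $\omega$ change the right side by $\Omega(p^{-4})$. A choice $N=O(p^8)$ separates them, which proves hardness for $k=1$.

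**Adding a gap.** Let $\theta=1$ and $k=2$. Adjoin two single-pixel patches, indexed 1 and 2, and use the covariance
$$\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\oplus t^2\Sigma .$$
For small $t$, we have $\sigma_2\ge0.4$, $\sigma_3=O(t)$ and $\eta\le1$, so $g\ge\eta/3$.

Let $F'$ be the new loss, and let $H$ index the $d$ original coordinates. The new pair contributes $(W_{12}-\frac12)^2+(W_{21}-\frac12)^2-\frac12$, which is minimized at rank one. Thus $\inf F'\le-\frac12-t^2\sup\mathcal G$.

Conversely, suppose $\operatorname{rank}W\le2$ and $F'(W)\le-\frac12$. For $N\ge4$ we have $F(W_{HH})\ge\frac12\|W_{HH}^\circ\|_F^2-2\sqrt d\,\|W_{HH}^\circ\|_F$. So (8) gives
$$|W_{12}-\tfrac12|+|W_{1H}|=O(t\sqrt d),\qquad |W_{H2}|+\|W_{HH}^\circ\|_F=O(\sqrt d).$$
When $t\sqrt d$ is small, the Schur complement $W_{HH}-W_{H2}W_{1H}/W_{12}$ has rank at most one and lies within $O(td)$ of $W_{HH}$. Therefore
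$$\inf F'=-\tfrac12-t^2\big(\sup\mathcal G+O(td^{3/2})\big).$$
An inverse-polynomial choice of $t$ preserves the separation between values of $\omega$. ∎

### B.4 Proof of Proposition 5

The matrix $G=\Sigma^{-1}+JJ^\top$ is positive definite and block diagonal. Put $\Psi=(1-m)G^{-1}+mD$ and $\Gamma=\operatorname{bd}(V^{-1})^{-1}$. From $G\Sigma=I+JJ^\top\Sigma$, we obtain
$$G\Psi=I+m\operatorname{bd}(JJ^\top\Sigma),\qquad V-\Psi=(1-m)G^{-1}JJ^\top\Sigma .$$
So $A$ is well defined, and $W=AB$ satisfies $(1-m)W=(\Psi^{-1}-V^{-1})\Gamma$. Hence $(1-m)W^\circ=I-V^{-1}\Gamma$, which gives $(VW^\circ)^\circ=S$. This is the normal equation of the convex loss (1) with no rank constraint.

Finally, $A=J-m\operatorname{bd}(JJ^\top\Sigma)A$, so every zero row of $J$ is a zero row of $A$. ∎

## Appendix C. Supporting lemmas

**Lemma 1.** *In each setting of the table, $\ell_\alpha=c_0+c_1F$ for constants $c_0$ and $c_1>0$.*

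*Proof.* Suppose each patch is visible with probability $q$, and each pair with probability $q(1-\mu)$. Expanding the square as in [2] gives
$$\ell_1=\operatorname{Tr}\Sigma+q\operatorname{Tr}(W^\top VW-2\Sigma W).$$
For $\ell_0$, condition on the output patch being masked. Then $W$ may be replaced by $W^\circ$, and the same expansion holds with conditional probabilities.

For a fixed count, $1-\mu$ equals $(N-N_0-1)/(N-1)$ without conditioning and $(N-N_0-1)/(N-2)$ with it. For independent masking, $\mu=m$ in both cases, and $\ell_\alpha(W)=\alpha\ell_1(W)+(1-\alpha)m\,\ell_1(W^\circ)$. ∎

**Lemma 2.**

*(i) $\sum_i\Pi_i^\top\Pi_i\preceq h^2I$ and $\|I-\Pi_i\|=\|\Pi_i\|\le h$.*

*(ii) $\|\mathcal D^*O\|\le h\|O\|_{\rm c}$ and $\|(I-\mathcal D)Z\|_F\le h\|Z\|_F$.*

*(iii) Let $P,P'$ be orthogonal projectors with $\|P\|_{\rm r}\le\epsilon$ and $h\|P'\|_{\rm c}\le\epsilon$. If $(I-P)Z(I-P')=0$, then $\|\mathcal DZ\|_F\le\sqrt2\,\epsilon\|Z\|_F$.*

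*Proof.* (i) The sum equals $V^{-1/2}DV^{-1/2}$, and $V\succeq\mu D$. Every idempotent $\Pi\neq0,I$ satisfies $\|I-\Pi\|=\|\Pi\|$.

(ii) We have $u^\top(\mathcal D^*O)v\le\|O\|_{\rm c}\sum_i|\Pi_iu||E_iv|\le h\|O\|_{\rm c}|u||v|$. The second bound follows from (i), one block column at a time.

(iii) Write $Z=Z_1+Z_2$, with $Z_1=PZ$ and $Z_2=Z_2P'$. Then
$$\|\mathcal DZ_1\|_F^2\le\epsilon^2\sum_i\|Z_1E_i\|_F^2=\epsilon^2\|Z_1\|_F^2,\qquad\|\mathcal DZ_2\|_F^2\le\frac{\epsilon^2}{h^2}\sum_i\|\Pi_iZ_2\|_F^2\le\epsilon^2\|Z_2\|_F^2 .$$
The claim follows because $Z_1$ and $Z_2$ are orthogonal. ∎

**Lemma 3.** *Let $\hat Y$ have rank $k$, column and row projectors $P,P'$, and $s=\sigma_k(\hat Y)$. If $\operatorname{rank}(\hat Y+Z)\le k$, then every matrix $G$ satisfies*
$$2s\,|\langle G,(I-P)Z(I-P')\rangle|\le\|G\|\,\|Z\|_F^2 .$$
*Consequently, if $T_1$ and $T_2$ each have $\sigma_k>0$ and $\sigma_{k+1}\le(1-\gamma)\sigma_k$, then $Z=[T_1]_k-[T_2]_k$ satisfies $\gamma\|Z\|_F^2\le\langle T_1-T_2,Z\rangle$.*

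*Proof.* For $G\ne0$, put $G'=\pm s(I-P)G(I-P')/\|G\|$. By Eckart–Young, $\hat Y$ is a best rank-$k$ approximation of $\hat Y+G'$. So $\|G'\|_F^2\le\|G'-Z\|_F^2$, which is the first claim.

It follows that both $2\langle T_2-[T_2]_k,Z\rangle$ and $-2\langle T_1-[T_1]_k,Z\rangle$ are at most $(1-\gamma)\|Z\|_F^2$. Adding these inequalities gives the second claim. ∎

For the next lemma, define
$$L=\begin{pmatrix}\sqrt{1-\theta}\,I\\ \sqrt\theta\,I\end{pmatrix},\quad L_i=\begin{pmatrix}\sqrt{1-\theta}\,I\\ \sqrt\theta\,(I-\Pi_i)\end{pmatrix},\quad\tilde M=\begin{pmatrix}\sqrt{1-\theta}\,V^{-1/2}\Sigma\\ \sqrt\theta\,V^{-1/2}S\end{pmatrix}.$$
Note that $L^\top L=I$, $L^\top\tilde M=M$ and $Q(Y)=\sum_i\|L_iYE_i\|_F^2$. Call $Y$ *fitted* if it minimizes $F$ among the matrices with columns in some subspace $\mathcal U$.

**Lemma 4.** *We have $\|\tilde ME_i\|\le\eta$. Every subspace $\mathcal U$ has a fitted $Y$. If $P_i$ projects orthogonally onto $L_i\mathcal U$, then every such $Y$ satisfies*
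$$-F(Y)=\sum_i\|P_i\tilde ME_i\|_F^2,\qquad\sqrt{1-\theta}\,\|YE_i\|\le\|L_iYE_i\|\le\eta .$$
*Moreover, $F(Y')=F(Y)+Q(Y'-Y)$ for all $Y'$ with columns in $\mathcal U$.*

*Proof.* The first bound follows from $\tilde M^\top\tilde M=M^\top M+\theta(1-\theta)DV^{-1}D$ and $DV^{-1}D\preceq D/\mu$. Since $E_iSE_i=0$, we have $L_i^\top\tilde ME_i=ME_i$. Therefore
$$F(Y)=\sum_i\|L_iYE_i-\tilde ME_i\|_F^2-\|\tilde M\|_F^2 .$$
This is a separate least-squares problem for each patch, whose solutions are characterized by $L_iYE_i=P_i\tilde ME_i$. The remaining claims follow from this identity and Pythagoras' theorem. ∎

**Lemma 5.** *For $\mu<1$, we have $\|M^\top M-\Sigma/(1-\mu)\|=O_\mu(\|D\|)$ and $\eta^2=O_\mu(\|D\|)$, uniformly in $\theta$.*

*Proof.* Let $\bar\Sigma=D^{-1/2}\Sigma D^{-1/2}$. The functions
$$\phi(x)=\frac{x-\theta}{(1-\mu)x+\mu},\qquad \psi(x)=(x-\theta)\phi(x)-\frac{x}{1-\mu}$$
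are bounded on $[0,\infty)$ by constants depending only on $\mu$. The identity $M^\top M-\Sigma/(1-\mu)=D^{1/2}\psi(\bar\Sigma)D^{1/2}$ gives the first claim. Taking its diagonal blocks bounds $\|M\|_{\rm c}^2$. Finally, $\|\Pi_iM\|=\|E_i\phi(\bar\Sigma)D^{1/2}\|$ bounds $\|M\|_{\rm r}$. ∎
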